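\documentclass[twoside,twocolumn]{IEEEtran}
\usepackage{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Short Proofs and Limits of the Sub-Peer Decomposition for Peer-to-Peer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the decomposition theorem of Xie,
van der Schaar and Wesel: a static peer-to-peer (P2P) network with
$N$ peers and $K$ levels is equivalent to a strictly hierarchical
network with at most $K$ levels of at most $N$ sub-peers each. The
proof uses one assumption, which follows from their model: the sender
of each link can be reached from the server without passing through
the receiver. Without this assumption, $K+1$ levels suffice and can
be necessary. The original proof also asserts feasibility, meaning
that if no peer uploads faster than it downloads, then no sub-peer
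does. For networks without directed cycles, this paper obtains
feasibility and the bound $K$ from a single formula. For networks
with cycles, a five-peer example shows that the two cannot always be
had together. This paper then shows that every feasible network has a
feasible decomposition with some finite number of levels.
\end{abstract}

\section{Introduction}

P2P applications distribute a file by letting its receivers relay it
to one another. The resulting overlay can be an intricate directed
graph. It is much easier to analyze when its nodes are arranged in
levels and each level sends only to the next one. Such an overlay is
called strictly hierarchical.

Xie, van der Schaar and Wesel \cite{XSW08} proposed to reach this form
by dividing peers into sub-peers. Their main result
\cite[Theorem 2]{XSW08} says that the division can preserve every
transmission rate while using at most $K$ levels of at most $N$
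sub-peers. Here $N$ is the number of peers and $K$ is the length of
the longest acyclic path from the server. Their proof assigns rates
greedily through three coupled recursions, argues by contradiction
that no rate is left over, and finally checks that the sub-peers are
feasible. Their later paper \cite{XSW10} treats download times through
maximum flows.

Related constructions are well known in other fields. The textbook
approach would be to decompose the rates into paths and lay the paths
out in a time-expanded graph \cite{FF62}. This requires flow
conservation and an iterative extraction of paths, and it can leave
cycles behind. Integer flows with cycles can be decomposed into walks
by means of Euler tours \cite{Hier73} \cite{Dias22}. In ecology, a
species is apportioned among trophic levels according to its diet
\cite{UK79} \cite{Ula04}, and a food web is thereby unfolded into a
layered network \cite{HBP89}.

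This paper proves the theorem by placing each link, undivided, at the
breadth-first distance of its sender (Theorem \ref{thm:main}). No
computation with rates is needed. The construction uses the fewest
levels possible, so it proves the statement of \cite{XSW08} for every
network for which that statement is true. These include all networks,
with or without cycles, that obey the assumption of \cite{XSW08} that
parents have new content for their children.

This paper also settles feasibility, which appears in the original
proof but not in the statement. When there are no directed cycles,
one formula gives a $K$-level decomposition in which every sub-peer
is a scaled copy of its peer (Theorem \ref{thm:shares}). The formula
is the trophic apportionment of \cite{UK79} \cite{HBP89}, and only its
use here is claimed as new. When there are cycles, feasibility with
$K$ levels is false in general, so that part of the original argument
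cannot be repaired. Theorem \ref{thm:walks} replaces it, for feasible
networks, by an exact criterion and a finite number of levels. Its
proof adapts the classical arguments of \cite{FF62} \cite{Hier73}.

The remainder has four sections. Section \ref{sec:setup} fixes the
model and the statement to be proved. Section \ref{sec:decomp}
contains the proofs, none of which relies on a cited result. Section
\ref{sec:results} gives examples and counterexamples, and Section
\ref{sec:conclusions} concludes.

\section{Setup and Problem Definition}
\label{sec:setup}

The server is node $0$ and the peers are nodes $1,\dots,N$. Node $i$
sends to node $j$ at rate $r_{i\to j}\ge 0$, with
$r_{i\to i}=r_{i\to 0}=0$. When $r_{i\to j}>0$, we call $i\to j$ a
link, $i$ a parent of $j$, and $j$ a child of $i$. The download and
upload rates of node $j$ are
\begin{equation}
r_j=\sum_i r_{i\to j}, \qquad o_j=\sum_i r_{j\to i}.
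\end{equation}
Peer $j$ has bandwidths $d_j\ge r_j$ and $u_j\ge o_j$, with
$d_j\ge u_j$. Walks, paths and cycles are directed. A walk may repeat
nodes and links, whereas a path repeats no node. Length is the number
of links traversed.

\begin{definition}
\textbf{P2P network and its levels}: The nodes and links form a P2P
network if every peer can be reached from the server. The level of a
node is the greatest length of a path from the server to it. The
number of levels $K$ is the greatest level of a peer.
\end{definition}

\begin{definition}
\textbf{hierarchical and strictly hierarchical}: A P2P network is
hierarchical if the level increases along every link, and strictly
hierarchical if it always increases by exactly one.
\end{definition}

\begin{definition}
\textbf{$L$-level decomposition}: Replace each peer by finitely many
sub-peers and keep the server. A P2P network on these nodes is
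equivalent to the original if, for all $i$ and $j$, the rates from
the parts of $i$ to the parts of $j$ add up to $r_{i\to j}$. It is an
$L$-level decomposition if it is also strictly hierarchical and has
at most $L$ levels, each with at most $N$ sub-peers.
\end{definition}

In these terms, \cite[Theorem 2]{XSW08} states that a P2P network with
$K$ levels has a $K$-level decomposition. Two further notions are
used in \cite{XSW08} outside that statement.

\begin{definition}
\textbf{useful link}: A link $i\to j$ is useful if some path from the
server to $i$ avoids $j$. Equivalently, $i\to j$ is the last link of
a path from the server.
\end{definition}

If $i\to j$ is not useful, then everything that $i$ receives, coded or
not, is derived from data that $j$ already holds. Section II of
\cite{XSW08} assumes that parents always have new content for their
children. Hence \emph{every link is useful in the model of
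\cite{XSW08}}. The original construction also makes copies of useful
links only.

\begin{definition}
\textbf{feasible network}: A network of peers or of sub-peers is
feasible if no node other than the server has an upload rate greater
than its download rate.
\end{definition}

The proof in \cite{XSW08} assumes this property of the peers and
asserts it of the sub-peers.

\section{Decomposition of Overlay Networks}
\label{sec:decomp}

In each construction below, the sub-peers are pairs $(i,k)$, where $i$
is a peer and $k\ge1$, and the server is $(0,0)$. Every link has the
form $(i,k)\to(j,k+1)$.

\begin{lemma}\label{lem:levels}
If every sub-peer in such a construction has a parent, then the result
is a strictly hierarchical P2P network in which $(i,k)$ has level $k$.
In particular, no level has more than $N$ sub-peers.
\end{lemma}

\emph{Proof}: Passing to a parent lowers $k$ by one, so doing this
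repeatedly leads to the server. Every path from the server to $(i,k)$
has length $k$. Q.E.D.

\subsection{The general P2P network}

Let $\delta_i$ be the length of a shortest path from the server to
node $i$, and let
\begin{equation}
D=1+\max\{\delta_i : \text{node $i$ has a child}\}.
\end{equation}

\begin{theorem}\label{thm:main}
A P2P network with $K$ levels in which every link is useful has a
$K$-level decomposition. For an arbitrary P2P network, the least $L$
for which an $L$-level decomposition exists is $D$, and $D\le K+1$.
\end{theorem}

\emph{Proof}: Replace each link $i\to j$ by the single link
\begin{equation}\label{eq:bfs}
(i,\delta_i)\to(j,\delta_i+1)
\end{equation}
with the same rate, and take the ends of these links as the nodes.
All rates are preserved. Every sub-peer has a parent, because a
sending sub-peer $(i,\delta_i)$ receives the copy of the last link of
a shortest path to $i$. By Lemma \ref{lem:levels}, this is a $D$-level
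decomposition. If $i\to j$ is useful, it ends a path from the server
whose length is at least $\delta_i+1$ and at most $K$. So $D\le K$
when all links are useful, which proves the first statement.

In any network $\delta_i\le K$, so $D\le K+1$. In any decomposition,
a path from the server to a part of $i$ projects to a walk from the
server to $i$. That part therefore has level at least $\delta_i$, and
its children have level at least $\delta_i+1$. Hence at least $D$
levels are needed. Q.E.D.

The first paragraph of this proof, with Lemma \ref{lem:levels},
establishes \cite[Theorem 2]{XSW08} in the model of that paper. The
decomposition (\ref{eq:bfs}) need not be feasible. The next two
subsections deal with this additional requirement.

\subsection{The hierarchical P2P network}

A hierarchical network has no cycle, since the level increases along
every link.

\begin{theorem}\label{thm:shares}
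A P2P network with $K$ levels and no cycle has a $K$-level
decomposition in which the download rate, the upload rate and both
bandwidths of each sub-peer are one and the same fraction of those of
its peer. Consequently the sub-peers obey the bandwidth constraints,
and the decomposition is feasible whenever the network is.
\end{theorem}

\emph{Proof}: Walk backwards at random, stepping from a peer $j$ to
its parent $i$ with probability $r_{i\to j}/r_j$, and stop at the
server. Let $p_j(k)$ be the probability that the walk from $j$ takes
exactly $k$ steps, so that $p_0(0)=1$. As there is no cycle, the walk
retraces a path from the server and takes at most $K$ steps. Thus
$\sum_{k=0}^{K}p_j(k)=1$. Conditioning on the first step gives, for
every peer $j$,
\begin{equation}\label{eq:step}
\sum_i p_i(k)\,r_{i\to j}=p_j(k+1)\,r_j .
\end{equation}
Create the node $(i,k)$ whenever $p_i(k)>0$, and set
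\begin{equation}\label{eq:shares}
r_{(i,k)\to(j,k+1)}=p_i(k)\,r_{i\to j}.
\end{equation}
Summing (\ref{eq:shares}) over $k$ gives $r_{i\to j}$, which is
equivalence. Summing over $j$ gives the upload rate $p_i(k)\,o_i$.
Summing over $i$ gives the download rate $p_j(k+1)\,r_j$, by
(\ref{eq:step}). In particular, $(j,k+1)$ receives a link exactly when
it has been created, so Lemma \ref{lem:levels} applies. Finally, give
sub-peer $(i,k)$ the bandwidths $p_i(k)\,d_i$ and $p_i(k)\,u_i$.
Q.E.D.

\subsection{The feasible P2P network with cycles}

For a walk or cycle $W$ and a weight $a>0$, let $aW$ denote the rate
assignment that gives each link $a$ times the number of traversals of
that link by $W$. All sums below are finite. The following lemma is
the classical flow decomposition \cite{FF62}.

\begin{lemma}\label{lem:peel}
The rates of a feasible P2P network are a sum of weighted cycles and
weighted paths from the server.
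\end{lemma}

\emph{Proof}: While a cycle exists, subtract its least rate from all
of its links. Then, while a link exists, do the same with a maximal
path. Each step removes a link. Each step also preserves feasibility,
because a peer on a cycle or inside a path loses equal download and
upload rates, and the last peer of a maximal path uploads nothing. A
maximal path starts at a node that uploads but has no parent, and by
feasibility this node is the server. Q.E.D.

\begin{theorem}\label{thm:walks}
A feasible P2P network has a feasible $L$-level decomposition if and
only if its rates are a sum of weighted walks from the server, each of
length at most $L$. This condition holds for some finite $L$.
\end{theorem}

\emph{Proof}: Given such a sum, send the weight of each walk
$0,i_1,\dots,i_\ell$ along $(0,0),(i_1,1),\dots,(i_\ell,\ell)$. The
rates are preserved. Every walk that visits a sub-peer enters it, and
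leaves it at most once. This gives feasibility and the hypothesis of
Lemma \ref{lem:levels}. Conversely, a feasible $L$-level decomposition
has no cycle. By Lemma \ref{lem:peel}, its rates are a sum of weighted
paths from the server. These have length at most $L$ and project to
the required walks.

For the last statement, Lemma \ref{lem:peel} writes the rates as a sum
of weighted cycles and weighted walks from the server. Suppose that
the sum contains a cycle. Take a shortest path in the network from the
server to a node that lies on a cycle of the sum. It ends at a peer
$v$, and $v$ lies on the cycle of some term $bC$. The last link of the
path starts outside all cycles of the sum, so it belongs to the walk
of some term $aW$. Choose an integer $m\ge b/a$, and obtain $W'$ from
$W$ by inserting $m$ laps of $C$ at a visit to $v$. Then
\begin{equation}
aW+bC=\Big(a-\frac bm\Big)W+\frac bm\,W' ,
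\end{equation}
where a term of weight zero is dropped. The new sum has one cycle
fewer, and repeating the step removes them all. Q.E.D.

\section{Results}
\label{sec:results}

This section illustrates the constructions and shows that the
hypotheses of Theorems \ref{thm:main} and \ref{thm:shares} cannot be
dropped.

\subsection{Three small networks}

First let $r_{0\to1}=2$, $r_{0\to2}=1$, $r_{1\to2}=2$ and
$r_{2\to3}=3$. Rule (\ref{eq:bfs}) sends the whole rate of $2\to3$
from $(2,1)$, which downloads at rate $1$ only. Rule
(\ref{eq:shares}) has $p_2(1)=1/3$ and $p_2(2)=2/3$. It sends rate
$1$ from $(2,1)$ and rate $2$ from $(2,2)$, which is feasible.

Next take the links $0\to1$, $1\to2$ and $2\to1$, each with rate $1$.
The last link is not useful. Here $K=2$ and $D=3$. So
\cite[Theorem 2]{XSW08} is false if it is read as a statement about
arbitrary rooted graphs, and the bound $K+1$ is attained.

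Finally let $r_{0\to1}=r_{0\to2}=\varepsilon$ and
$r_{1\to2}=r_{2\to1}=1$. This network is feasible, all of its links
are useful, and $N=K=2$. In a feasible decomposition the total
download rate cannot increase from one level to the next, so
\begin{equation}\label{eq:count}
\sum_{j=1}^N r_j\le L\,o_0 .
\end{equation}
Here this gives $L\ge 1+1/\varepsilon$. The number of levels in
Theorem \ref{thm:walks} therefore has no bound in terms of $N$ and
$K$ alone.

\subsection{A five-peer network}

When $\varepsilon$ is small, the last network cannot fill its links
with new content. The following one can. It consists of two spanning
trees that share no link, with rate $1$ on each of the ten links:
\begin{align*}
T_1:&\quad 0\to1,\ \ 1\to2,\ \ 2\to3,\ \ 3\to4,\ \ 1\to5,\\
T_2:&\quad 0\to4,\ \ 4\to3,\ \ 4\to2,\ \ 2\to1,\ \ 3\to5.
\end{align*}
Every peer downloads at rate $2$. The server and peers $1,\dots,4$
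upload at rate $2$, and peer $5$ uploads nothing. Set all bandwidths
to $2$ and send one half of the file down each tree. The network is
feasible, and no peer receives anything twice. (Merging nodes $0$ and
$5$ gives a 2-regular digraph on five vertices with no Hamilton
cycle. Such a digraph is a known exception in \cite{Tho81}, and it
suggested this example.)

The paths from the server that cannot be extended are
\begin{gather*}
(0,1,5),\quad (0,1,2,3,4),\quad (0,1,2,3,5),\\
(0,4,3,5),\quad (0,4,2,1,5),\quad (0,4,2,3,5).
\end{gather*}
Hence $K=4$. But (\ref{eq:count}) reads $10\le 2L$, so \emph{this
network has no feasible $K$-level decomposition}.

In fact it needs exactly six levels, which exceeds both $K+1$ and
$N$. Suppose that its rates are a sum of walks from the server of
length at most $5$. The weights add up to $2$ and the weighted lengths
add up to $10$, so every walk has length $5$. No walk ends at one of
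the peers $1,\dots,4$, since their upload and download rates are
equal. A walk that uses $0\to1$ is then of the form $(0,1,2,x,y,5)$,
with $x$ a child of $2$ and $y$ a parent of $5$. Both lie in
$\{1,3\}$, and there is no link within this set, a contradiction. On
the other hand, the walks $(0,1,2,3,5)$ and $(0,4,3,4,2,1,5)$ together
use every link once. Theorem \ref{thm:walks} now gives the claim.

The step that fails in \cite{XSW08} is the passage from its inequality
(8) to its inequality (9). There the download rates assigned to the
sub-peers of $i$ in levels $1,\dots,K-1$ are taken to add up to $r_i$.
This presupposes that all links into $i$ have already been fully
assigned, which is circular when the network has a cycle.

\section{Conclusions}
\label{sec:conclusions}

This paper proves the decomposition theorem of \cite{XSW08}, with its
bounds $K$ and $N$, for all P2P networks whose links are useful, as
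they are in the original model. The proof consists of placing each
link at the distance of its sender from the server.

For feasible networks without cycles, proportional shares give the
same bounds together with feasible sub-peers. For feasible networks
with cycles, a feasible decomposition still exists, but it may need
more than $K$ levels. The least number of levels is the least $L$ for
which the rates are a sum of weighted walks from the server of length
at most $L$.

\end{document}
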